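# A variance inequality for log-concave designs and the size of the screened set in additive models with multivariate response

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sure screening is useful only if few predictors survive it. We show that ordinary correlations control the number that survive generalized correlation screening whenever the predictors are monotone transformations of a log-concave vector $z\in\mathbb R^p$. The main result is a variance inequality that involves no derivatives. If $\lambda$ is the largest eigenvalue of the correlation matrix of $z$, then $\operatorname{Var}\sum_j g_j(z_j)\le C\lambda\log(p+1)\sum_j\|g_j\|_\infty^2$ for all bounded measurable $g_j$. Suppose further that the marginal densities are bounded above and below, the regression function has bounded variance, and the marginal regressions are bounded and $\alpha$-Hölder. For splines on $d$ intervals, the number of predictors with marginal signal at least $\delta$ is then at most of order $\lambda\delta^{-2}\min\{d,\delta^{-2/(2\alpha+1)}\}$, up to a logarithm of this quantity. The bound does not depend on the number of predictors or responses. This order is attained, and under the usual marginal signal condition no procedure can guarantee a submodel of smaller order. Winsorizing the predictors restores the Gaussian order $\lambda\delta^{-2}$, again up to a logarithm.

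**KEYWORDS** Feature screening; additive model; multivariate response; generalized correlation; log-concave distribution; minimum model size

**AMS SUBJECT CLASSIFICATIONS** 62G08; 60E15; 62H20; 52A23

## 1. Introduction

When predictors vastly outnumber observations, it is common to rank them by a marginal index and keep the leading ones. Fan and Lv [1] introduced this strategy with the Pearson correlation. It needs two guarantees: the retained set must contain the active predictors, and it must be small. For the Pearson correlation, the second follows from linear algebra. If the correlation matrix of the predictors has largest eigenvalue $\lambda$, at most $\lambda/\delta^2$ of them can have correlation $\delta$ or more with the response.

Hall and Miller [2] replaced the Pearson correlation by a generalized correlation, and Fan, Feng and Song [3] developed spline screening for additive models. Liu, Li and Zhang [4], building on Li et al. [5], treated a multivariate response by generalized correlation based projection screening (GCPS). For these nonlinear indices, the second guarantee rests on assumptions close to the desired conclusion. The size bound in [3] involves the largest eigenvalue of the Gram matrix of the whole spline dictionary. Ranking consistency in [4] assumes that all active predictors outrank all inactive ones in the population. The iterative procedure in [4], like that of Zhu et al. [6], removes only linear correlation before ranking again by a nonlinear index. This raises the question of whether linear correlation controls generalized correlation at all.

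For Gaussian copulas it does, by the theorem of Gebelein [7] and its multivariate form due to Guo and Zhang [8]. For densities $e^{-V}$ with $\nabla^2V$ bounded above and below, a bound in terms of the condition number of $V$ follows from Ascolani, Lavenant and Zanella [9]. Neither result covers uniform laws on general convex bodies, or the design $(W_j+hU)/(1+h)$ simulated in [3,4]. Log-concave laws satisfy a good Poincaré inequality [10,11], but applying it costs a derivative. For splines on $d$ intervals this is a factor $d^2$, and for measurable functions it gives nothing.

In this paper we answer the question for all log-concave copulas. Theorem 1 shows that, for additive functions, the derivative in the Poincaré inequality can be replaced by the sup norm. After winsorizing, it can be replaced by the standard deviation. From this we determine the worst-case size of the screened set up to a logarithm. The answer differs from the Gaussian one, and the extremal designs are versions of the one simulated in [4].

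The proof uses three known techniques: differentiation of the Prékopa–Leindler inequality, due to Bobkov and Ledoux [12]; duality through Bochner's formula, as in Klartag [13] and Barthe and Klartag [14]; and Gaussian localization [11,15]. The new step is a positive quadratic form on each coordinate slice, which removes the derivative.

Section 2 gives the setting and the results. Section 3 contains two examples that show the limits of Theorem 1, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2. Generalized correlation screening under log-concave designs

Consider $n$ independent observations from the model

$$y_k=\sum_{j=1}^p m_{kj}(x_j)+\varepsilon_k,\qquad k=1,\dots,q,$$

where $E\boldsymbol y=0$ and $E(\boldsymbol\varepsilon\mid\boldsymbol x)=0$. Write $\boldsymbol m=E(\boldsymbol y\mid\boldsymbol x)$ and $\boldsymbol f_j(x_j)=E(\boldsymbol y\mid x_j)$. The active set $\mathcal M$ consists of those $j$ for which some $m_{kj}$ is nonconstant. We use $|\cdot|$ for Euclidean and Frobenius norms, and $C,c$ for positive constants that may change from line to line.

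### 2.1. Generalized correlation

Let $\mathcal S_d$ be the splines of a fixed degree $\ell\ge1$ on $d$ equal subintervals of $[0,1]$. We also allow $d=\infty$, meaning all square integrable functions. As in [4], let $\phi_{kj}$ be the squared $L^2$ norm of the projection of $y_k$ on $\{g(x_j):g\in\mathcal S_d\}$. Define

$$u_j=\sum_{k=1}^q\phi_{kj},\qquad N(\delta)=\#\{j:u_j\ge\delta^2\}.$$

We call $\sqrt{u_j}$ the marginal signal of $x_j$.

Let $x_j^\tau$ be $x_j$ winsorized, that is, clipped at its $\tau$ and $1-\tau$ quantiles. Put $N_\tau(\delta)=\#\{j:E|E(\boldsymbol y\mid x_j^\tau)|^2\ge\delta^2\}$.

### 2.2. Screening method

Let $\hat\phi_{kj}$ be the mean square of the least squares spline fit of the centred $k$th response on $x_j$, and let $\hat u_j=\sum_k\hat\phi_{kj}$. One may keep the $\nu$ predictors with the largest $\hat u_j$. GCPS instead uses $\hat\omega_j=\hat{\boldsymbol\phi}_j^\top\hat\Sigma^{-1}\hat{\boldsymbol\phi}_j$, where $\hat\Sigma$ is the sample covariance matrix of the responses. Let $\hat\kappa$ be the condition number of $\hat\Sigma$. Since $\hat u_j^2/q\le|\hat{\boldsymbol\phi}_j|^2\le\hat u_j^2$,

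$$\hat\omega_l\ge\hat\omega_j\quad\Longrightarrow\quad\hat u_l\ge(q\hat\kappa)^{-1/2}\hat u_j.\tag{1}$$

### 2.3. A variance inequality

A random vector $z$ is log-concave if it has a log-concave density on some affine subspace. Its Poincaré constant is the least $\Gamma$ such that $\operatorname{Var}\varphi(z)\le\Gamma E|\nabla\varphi(z)|^2$ for all smooth $\varphi$.

**Fact 1** (Klartag [11]). If $z\in\mathbb R^p$ is log-concave and $\operatorname{Cov}(z)\preceq\lambda I$, then $\Gamma\le C\lambda\log(p+1)$.

**Theorem 1.** *Let $z\in\mathbb R^p$ be log-concave, with $\operatorname{Var}z_j=1$ for all $j$ and Poincaré constant $\Gamma$.*

*(a) There is an absolute constant $C$ such that, for all bounded measurable $g_1,\dots,g_p$,*

$$\operatorname{Var}\sum_{j=1}^p g_j(z_j)\le C\,\Gamma\sum_{j=1}^p\|g_j\|_\infty^2 .$$

*(b) Let $0<\tau\le1/4$ and $0<\gamma\le1$. Suppose each $g_j(z_j)$ is square integrable, and $g_j$ is constant below the $\tau$ quantile of $z_j$ and constant above its $1-\tau$ quantile. Then, with $C_\gamma$ depending only on $\gamma$,*

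$$\operatorname{Var}\sum_{j=1}^p g_j(z_j)\le C_\gamma\,\tau^{-1-\gamma}\,\Gamma\sum_{j=1}^p\operatorname{Var}g_j(z_j).$$

Part (a) is the variance bound for independent bounded summands, up to the factor $C\Gamma$. Part (b) extends the upper eigenvalue bound of [8] to winsorized log-concave designs, up to a factor $C_\tau\log(p+1)$. Since no derivatives appear, both parts pass to monotone transformations of the coordinates.

The theorem also has a consequence outside screening.

**Corollary 1.** *In the setting of Theorem 1, the empirical distribution function $H_p(t)=p^{-1}\sum_j1\{z_j\le t\}$ satisfies*

$$E\sup_t|H_p(t)-EH_p(t)|\le C\sqrt{\Gamma/p}\,\log(p+1).$$

For comparison, Bobkov and Götze [16] obtained rates of order $p^{-1/3}$, up to logarithms, for empirical distribution functions under Poincaré or logarithmic Sobolev inequalities without log-concavity.

### 2.4. Theoretical properties of screening

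We use the following conditions.

**(C1)** $x_j=T_j(z_j)$, where each $T_j$ is nondecreasing and $z$ is log-concave with unit variances and $\operatorname{Cov}(z)\preceq\lambda I$.

**(C2)** Each $x_j$ takes values in $[0,1]$ and has a density between $K_1>0$ and $K_2$ there.

**(C3)** $E|\boldsymbol m|^2\le K^2$ and $\sup_t|\boldsymbol f_j(t)|\le K$ for all $j$. Moreover, either $\alpha=0$, or $\alpha=r+\iota$ with $r\ge0$ an integer, $0<\iota\le1$, and $|\boldsymbol f_j^{(r)}(t)-\boldsymbol f_j^{(r)}(t')|\le K|t-t'|^\iota$ for all $j$.

Condition (C1) includes Gaussian copulas, uniform laws on convex bodies, and linear factor models with independent log-concave factors and errors. Conditions (C2) and (C3) are of the kind assumed in [3,4]. With $\alpha=0$, (C3) holds whenever $|\boldsymbol m|\le K$.

In this subsection, constants depend only on $\alpha,\ell,K,K_1,K_2$, and on $\tau$ where indicated. For $0<\delta\le1$ define

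$$R(\delta)=\frac{\lambda}{\delta^2}\min\big\{d,\ \delta^{-2/(2\alpha+1)}\big\}.$$

**Theorem 2.** *Under (C1)–(C3), for all $p$, $q$, $0<\delta\le1$ and $0<\tau\le1/4$,*

$$N(\delta)\le CR(\delta)\log\{1+R(\delta)\},\qquad N_\tau(\delta)\le C_\tau\frac{\lambda}{\delta^2}\log\Big(1+\frac\lambda{\delta^2}\Big).$$

The proof does not use additivity, or even that $\boldsymbol m$ is a function of the predictors being ranked. It therefore applies to the iterative step of [4,6] at the population level. Suppose $\boldsymbol x$ itself is log-concave and $|\boldsymbol m|\le K$. The nonzero residuals from the linear regression on a fixed set $A$ of predictors are again log-concave. Let $\lambda_A$ be the largest eigenvalue of their correlation matrix. Transform them to uniform marginals and take $\alpha=0$, $d=\infty$. Then at most $C\lambda_A\delta^{-4}\log(1+\lambda_A\delta^{-4})$ residuals have marginal signal $\delta$ or more.

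For the sample version we add a tail condition and the usual marginal signal condition.

**(C4)** $E\exp(|\boldsymbol y|/K)\le2$.

**(C5)** $\min_{j\in\mathcal M}u_j\ge\delta^2$.

**Theorem 3.** *Assume (C1)–(C5) and $d<\infty$. Let $0<\theta\le1$ and $\nu\ge CR(\theta\delta)\log\{1+R(\theta\delta)\}$. With probability at least $1-Cpd\exp(-cn\theta^2\delta^2/d)$, both of the following hold.*

*(a) The $\nu$ predictors with the largest $\hat u_j$ include $\mathcal M$.*

*(b) If $q\hat\kappa\le\theta^{-4}$, the $\nu$ predictors with the largest $\hat\omega_j$ include $\mathcal M$.*

No gap between active and inactive predictors is assumed. The next theorem shows that the order $R(\delta)$ cannot be reduced.

**Theorem 4.** *Let $q=1$, $K=10$, $K_1=1/2$, $K_2=2$, $\alpha\ge0$, $\lambda\ge3$ and $8\le d\le\infty$. For $\delta\le\delta_0(\alpha,\ell)$ there is an integer $N$ with $cR(\delta)\le N\le CR(\delta)$ such that the following hold for all $p\ge N+2$.*

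*(a) There is a model satisfying (C1)–(C5) in which an active predictor has $u_j=\delta^2$ and $N$ inactive predictors have $u_j\ge4\delta^2$.*

*(b) For every $n$ and every procedure returning a set $\widehat{\mathcal M}$ of at most $\nu$ predictors, the infimum of $P(\mathcal M\subseteq\widehat{\mathcal M})$ over models satisfying (C1)–(C5) is at most $\nu/N$.*

Part (a) shows what the ranking itself can suffer. Part (b) uses the fact that (C5) bounds marginal signals from below, but not the components themselves.

To illustrate, let $\lambda=n^\beta$, $\delta=n^{-\kappa}$ with $\beta,\kappa>0$, and suppose $d\ge\delta^{-2/(2\alpha+1)}$ and $\log(pd)=o(n\delta^2/d)$. If

$$\beta+\frac{4(\alpha+1)}{2\alpha+1}\,\kappa<1,$$

ranking by $\hat u_j$ with the customary size $[n/\log n]$ has the sure screening property. If the left side exceeds one and $p\ge N+2$, no procedure of that size has the property uniformly. For Gaussian copulas, $\beta+2\kappa<1$ suffices by [8].

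## 3. Examples

**Example 1.** Let $z_j=W_j+hU$, where $U,W_1,\dots,W_p$ are independent and uniform on $[0,1]$. Up to scale, this is the design of Example 3 in [4]. It is a linear image of a cube, so after standardization $\Gamma\le C(1+ph^2)$.

Take $h=p^{-1/2}\le1/2$, so that $\Gamma\le C$, and let $g_j=1\{z_j>1\}$. Then $E(g_j\mid U)=hU$, and hence

$$\operatorname{Var}\sum_jg_j\ge p/12,\qquad Eg_j=h/2.$$

Thus the sup norm in Theorem 1(a) cannot be replaced by any $L^r$ norm with $r<\infty$. Taking $\tau=h/2$ shows that the factor $\tau^{-1-\gamma}$ in Theorem 1(b) cannot be replaced by $o(\tau^{-1})$. The Pearson correlation of $z_j$ with $U$ is of order $h$, while that of $g_j$ with $U$ is of order $\sqrt h$.

**Example 2.** A Poincaré inequality alone does not imply Theorem 1. In Example 1, give $W_j$ the density $1+\frac12\cos(2\pi kt)$ on $[0,1]$, and take $h=1/k$ and $p=k^2$ for an integer $k$. This density lies between $1/2$ and $3/2$, so tensorization still gives $\Gamma\le C$. However, $g_j=\cos(2\pi kz_j)$ has $E(g_j\mid U)=\frac14\cos(2\pi U)$. Therefore $\operatorname{Var}\sum_jg_j\ge p^2/32$.

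## 4. Conclusion and discussion

Under a log-concave copula, the correlation matrix of the underlying log-concave vector controls how many predictors can be nonlinearly associated with a response. The worst case exceeds the Gaussian one by the factor $\min\{d,\delta^{-2/(2\alpha+1)}\}$. The excess comes from the extreme quantiles of the predictors. Winsorizing removes it, at the price of any signal that varies only there.

The logarithmic gap between Theorems 2 and 4 enters only through Fact 1. Any better bound on the Kannan–Lovász–Simonovits constant [10] can be substituted, and a dimension-free bound closes the gap. We have not proved an exponential tail version of Theorem 1, or a version for interaction terms. Our sure screening result still requires the marginal signal condition (C5).

## Supplementary material: proofs

### S.1. Known results

We use Prékopa's theorem that linear images and convolutions of log-concave laws are log-concave. We also use the Prékopa–Leindler inequality [17]: if nonnegative functions satisfy $F((1-h)v'+hv'')\ge F_0(v')^{1-h}F_1(v'')^h$ for all $v',v''$, then $\int F\ge(\int F_0)^{1-h}(\int F_1)^h$.

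**Fact 2** ([18,19]). Let $\rho$ be a log-concave density on $\mathbb R$ with distribution function $F$ and variance $\sigma^2$. Then
$$c\,\sigma^{-1}\min\{F,1-F\}\le\rho\le\sigma^{-1},$$
and its fourth central moment is at most $C\sigma^4$.

**Fact 3** ([17,20]). Let $z$ have density $e^{-V}$ on $\mathbb R^p$, with $V$ smooth and $\nabla^2V\succeq I/s$. Then $\operatorname{Cov}(z)\preceq sI$. With $L=\Delta-\nabla V\cdot\nabla$, every $\chi\in C_c^\infty$ satisfies
$$E(L\chi)^2=E|\nabla^2\chi|^2+E\langle\nabla^2V\nabla\chi,\nabla\chi\rangle.$$
The functions $L\chi$ are dense among the mean-zero functions in $L^2(e^{-V})$.

**Fact 4** ([21]). Poincaré constants are subadditive under independent sums. If $\varphi$ is 1-Lipschitz, then $Ee^{t(\varphi(z)-E\varphi(z))}\le3$ for $|t|\le\Gamma^{-1/2}$. For standard Gaussian $z$, the bound $e^{t^2/2}$ holds for all $t$.

### S.2. Uniformly convex potentials

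**Proposition 1.** *Let $z$ have density $e^{-V}$ on $\mathbb R^p$, where $V$ is smooth, $\nabla^2V$ is bounded and $\nabla^2V\succeq I/s$. Let $\rho_j$ and $\sigma_j^2$ be the density and variance of $z_j$, and put*
$$\pi_j=\rho_j/\sigma_j^2+|\rho_j'|/\sigma_j.$$
*Then, with an absolute constant $C$, all $g_j\in C_c^\infty(\mathbb R)$ satisfy*
$$\operatorname{Var}\sum_jg_j(z_j)\le Cs\sum_j\int g_j^2\pi_j.$$

The upper bound on $\nabla^2V$ only justifies differentiation under integrals and does not enter the constant.

*Proof.* Since $\sigma_j^2\le s$, the case $p=1$ is trivial. Let $p\ge2$. Write points as $(t,v)\in\mathbb R\times\mathbb R^{p-1}$, and drop the subscript from $\rho_1,\sigma_1,\pi_1$. Put
$$[w]_t=\int w\,e^{-V(t,v)}\,dv.$$
Let $\mathcal A$ be the space of functions of $v$ that are a constant plus an element of $C_c^\infty$.

*Step 1: an inequality on one slice.* We claim that for $t,b\in\mathbb R$ and $w\in\mathcal A$,

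$$(b-t)[w^2\partial_tV]_t\le\Big\{\log\frac{\rho(t)}{\rho(b)}-\frac{(b-t)^2}{2s}\Big\}[w^2]_t+2s\,[|\nabla_vw|^2]_t.\tag{2}$$

Let $\varphi=\log(w^2+\eta)$ with $\eta>0$, and let $Q=[e^\varphi]_t$. For $0<h<1$ put $t_h=(1-h)t+hb$ and
$$\varphi_h(v)=\sup_{v'}\Big\{\varphi(v')-\frac{|v'-v|^2}{2sh}\Big\}.$$
If $v=(1-h)v'+hv''$, uniform convexity gives
$$V(t_h,v)\le(1-h)V(t,v')+hV(b,v'')-\frac{h(1-h)}{2s}\big\{(b-t)^2+|v'-v''|^2\big\}.$$
Since $|v'-v''|=|v'-v|/h$, the Prékopa–Leindler inequality with $F_0=e^{\varphi-V(t,\cdot)}$ and $F_1=e^{-V(b,\cdot)}$ yields
$$[e^{(1-h)\varphi_h}]_{t_h}\ge e^{h(1-h)(b-t)^2/(2s)}\,Q^{1-h}\rho(b)^h.$$

The first two derivatives of $\varphi$ are bounded, so $\varphi_h\le\varphi+\frac{sh}2|\nabla\varphi|^2+O(h^2)$ uniformly. Both sides tend to $Q$ as $h\to0$. Comparing first-order terms gives
$$\Big[e^\varphi\Big(-\varphi+\frac s2|\nabla\varphi|^2-(b-t)\partial_tV\Big)\Big]_t\ge Q\Big\{\frac{(b-t)^2}{2s}+\log\frac{\rho(b)}Q\Big\}.$$
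By Jensen's inequality, $[\varphi e^\varphi]_t\ge Q\log\{Q/\rho(t)\}$. Also $e^\varphi|\nabla\varphi|^2\le4|\nabla_vw|^2$. Letting $\eta\to0$ proves (2).

*Step 2: a positive quadratic form.* Let $b$ be the lower or upper quartile of $\rho$. By Fact 2, $\log\{\rho(t)/\rho(b)\}\le c_0$ for all $t$, where $c_0>0$ is absolute. Define on $\mathcal A$
$$B_t(w,\tilde w)=\big[\{c_0-(b-t)\partial_tV\}w\tilde w+2s\nabla_vw\cdot\nabla_v\tilde w\big]_t.$$
By (2),
$$B_t(w,w)\ge\frac{(b-t)^2}{2s}[w^2]_t\ge0.\tag{3}$$

Now let $w\in C_c^\infty(\mathbb R^p)$ and write $\|w\|_*^2=Ew^2+sE|\nabla w|^2$. Integration by parts in $t$ gives
$$\begin{aligned}\int B_t(w,w)\,dt&=E\big\{(c_0+1)w^2-2(b-z_1)w\,\partial_tw+2s|\nabla_vw|^2\big\}\\&\le(c_0+1)Ew^2+4sE|\nabla w|^2+\frac1{4s}E(b-z_1)^2w^2.\end{aligned}$$
By (3), the last term is at most half of the left side. Hence
$$\int B_t(w,w)\,dt\le C\|w\|_*^2.\tag{4}$$

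*Step 3: removing the derivative.* Let $D(t)=[w\,\partial_tV]_t$. From the definition of $B_t$,
$$(b-t)D(t)=c_0[w]_t-B_t(w,1),\qquad B_t(1,1)=c_0\rho(t)+(b-t)\rho'(t).$$
If $|b-t|\ge\sigma/4$, then $B_t(1,1)/(b-t)^2\le C\pi(t)$. For such $t$, the Cauchy–Schwarz inequality for $B_t$ gives
$$|D(t)|\le C\sigma^{-1}[|w|]_t+C\{\pi(t)B_t(w,w)\}^{1/2}.\tag{5}$$
Since $\rho\le1/\sigma$, the two quartiles are at least $\sigma/2$ apart. So every $t$ satisfies (5) for at least one of the two choices of $b$.

For $g\in C_c^\infty(\mathbb R)$, integration by parts gives
$$E\{g'(z_1)w\}=-E\{g(z_1)\partial_tw\}+\int g(t)D(t)\,dt.$$
Apply (4), (5) and the Cauchy–Schwarz inequality, together with $Eg(z_1)^2\le\sigma^2\int g^2\pi$ and $\sigma^2\le s$. This gives
$$|E\{g'(z_1)w\}|\le C\Big(\int g^2\pi\Big)^{1/2}\|w\|_*.\tag{6}$$
The same holds for every coordinate.

*Step 4: summing over coordinates.* Let $G=\sum_jg_j(z_j)$ and $\chi\in C_c^\infty(\mathbb R^p)$. By Fact 3, $\sum_j\|\partial_j\chi\|_*^2\le sE(L\chi)^2$. Therefore (6) gives
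$$|E(G\,L\chi)|=\Big|\sum_jE\{g_j'(z_j)\partial_j\chi\}\Big|\le C\Big(s\sum_j\int g_j^2\pi_j\Big)^{1/2}\{E(L\chi)^2\}^{1/2}.$$
Letting $L\chi\to G-EG$ in $L^2$ completes the proof. ∎

### S.3. Proof of Theorem 1

*Step 1: reductions.* For (a), it suffices to treat $g_j\in C_c^\infty(\mathbb R)$. Indeed, a bounded measurable function can be approximated in $L^2(z_j)$ by such functions without increasing its sup norm.

For (b), centre $g_j$, and let $I_j$ be the open interval between the two quantiles. The part of $g_j$ outside $I_j$ has squared sup norm at most $\tau^{-1}\operatorname{Var}g_j(z_j)$, so it is covered by (a). It then suffices to prove the bound, with $Eg_j^2$ in place of the variance, for $g_j\in C_c^\infty(I_j)$.

Let $Z$ be standard Gaussian and independent of $z$. The vector $(z+\eta Z)/\sqrt{1+\eta^2}$ is log-concave with unit variances. Since $\Gamma\ge1$, its Poincaré constant is at most $\Gamma$. Its potential is smooth with bounded Hessian. As $\eta\to0$, its law and its marginal quantiles converge to those of $z$. We may therefore assume that $z$ has such a potential, with $\Gamma\ge1$ an upper bound for its Poincaré constant.

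*Step 2: localization.* Fix $r\ge2$. Let $s=A\Gamma$, where $A\ge1$ depends only on $r$ and is chosen below. Put $\zeta=z+\sqrt sZ$, with a new independent standard Gaussian $Z$, and let a subscript $\zeta$ denote conditioning on $\zeta$. The conditional law of $z$ satisfies the assumptions of Proposition 1. In particular, $\operatorname{Cov}_\zeta(z)\preceq sI$.

For any measurable $G$ of polynomial growth,
$$\nabla_\zeta E_\zeta G=s^{-1}\operatorname{Cov}_\zeta(G,z),\tag{7}$$
and so $|\nabla_\zeta E_\zeta G|^2\le s^{-1}\operatorname{Var}_\zeta G$. The Poincaré constant of $\zeta$ is at most $\Gamma+s\le2s$. It follows that
$$\operatorname{Var}G=E\operatorname{Var}_\zeta G+\operatorname{Var}E_\zeta G\le3E\operatorname{Var}_\zeta G.\tag{8}$$

Let $\rho_j(\cdot\mid\zeta)$ and $\sigma_j^2(\zeta)$ be the conditional density and variance of $z_j$. Proposition 1 and (8) give
$$\operatorname{Var}\sum_jg_j(z_j)\le Cs\sum_j\int g_j^2\bar\pi_j,\qquad\bar\pi_j(t)=E\Big\{\frac{\rho_j(t\mid\zeta)}{\sigma_j^2(\zeta)}+\frac{|\rho_j'(t\mid\zeta)|}{\sigma_j(\zeta)}\Big\}.\tag{9}$$

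*Step 3: the conditional variances are not small.* By (7), the derivative of $\sigma_j^2(\zeta)$ in a unit direction $e$ is
$$s^{-1}E_\zeta\{(z_j-E_\zeta z_j)^2\langle e,z-E_\zeta z\rangle\}.$$
By the Cauchy–Schwarz inequality and Fact 2, its absolute value is at most $C\sigma_j^2/\sqrt s$. Thus $\log\sigma_j$ is $(c_1/\sqrt s)$-Lipschitz for an absolute $c_1\ge1$.

Take $A=(4rc_1)^2$. Apply Fact 4 first in $Z$ and then in $z$. For every $(c_1/\sqrt s)$-Lipschitz function $\varphi$ we obtain
$$E\exp\{4r|\varphi(\zeta)-E\varphi(\zeta)|\}\le C_r.\tag{10}$$
By (8) with $G=z_j$, we have $E\sigma_j^2\ge1/3$. Hence (10) with $\varphi=\log\sigma_j$ gives $E\log\sigma_j\ge-C_r$. A second use of (10) gives
$$E\sigma_j^{-4r}\le C_r.\tag{11}$$

*Step 4: part (a).* Take $r=2$. By unimodality and Fact 2, $\int|\rho_j'(t\mid\zeta)|\,dt\le2/\sigma_j(\zeta)$. Hence $\int\bar\pi_j\le3E\sigma_j^{-2}\le C$, and (9) proves (a).

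*Step 5: part (b).* Take $r=2/\gamma$ and fix $t\in I_j$. The unconditional density $\rho_j$ of $z_j$ is at most one. So the events
$$\mathcal E_+=\{z_j>t+\tau/2\},\qquad\mathcal E_-=\{z_j<t-\tau/2\}$$
each have probability at least $\tau/2$. Put $\Lambda_\pm(\zeta)=-\log P_\zeta(\mathcal E_\pm)$.

Suppose the logarithmic derivative of $\rho_j(\cdot\mid\zeta)$ at $t$ is $-a<0$. By log-concavity, $\rho_j(t'+\tau/2\mid\zeta)\le e^{-a\tau/2}\rho_j(t'\mid\zeta)$ for $t'\ge t$, so $P_\zeta(\mathcal E_+)\le e^{-a\tau/2}$. A positive derivative is treated symmetrically. Thus
$$|\rho_j'(t\mid\zeta)|\le2\tau^{-1}(\Lambda_++\Lambda_-)\,\rho_j(t\mid\zeta).\tag{12}$$

Every exponential tilt of the conditional law has covariance at most $sI$. Hence $\log E_\zeta e^{a\langle e,z-E_\zeta z\rangle}\le sa^2/2$ for unit $e$ and real $a$. Jensen's inequality on $\mathcal E_\pm$, optimized over $a$, gives
$$|E_\zeta(z\mid\mathcal E_\pm)-E_\zeta z|\le\sqrt{2s\Lambda_\pm}.$$
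By (7), the left side equals $s|\nabla\Lambda_\pm|$. So $\sqrt{\Lambda_\pm}$ is $(2s)^{-1/2}$-Lipschitz.

With probability at least $\tau/4$ we have $P_\zeta(\mathcal E_\pm)\ge\tau/4$. Therefore (10) gives $E\sqrt{\Lambda_\pm}\le C_r\log(1/\tau)$, and then
$$(E\Lambda_\pm^{2r})^{1/(2r)}\le C_r\log^2(1/\tau).\tag{13}$$

Let $S=\sigma_j^{-2}+2\tau^{-1}(\Lambda_++\Lambda_-)\sigma_j^{-1}$. Use (12), Hölder's inequality, $E\rho_j(t\mid\zeta)=\rho_j(t)$ and $\rho_j(t\mid\zeta)\le\sigma_j^{-1}$ to obtain
$$\bar\pi_j(t)\le E\{\rho_j(t\mid\zeta)S\}\le\rho_j(t)^{1-1/r}\{E(\sigma_j^{-1}S^r)\}^{1/r}.$$
By (11), (13) and the Cauchy–Schwarz inequality, the last factor is at most $C_r\tau^{-1}\log^2(1/\tau)$. By Fact 2, $\rho_j(t)\ge c\tau$. Hence $\bar\pi_j\le C_\gamma\tau^{-1-\gamma}\rho_j$ on $I_j$, and (9) proves (b). ∎

### S.4. Proof of Corollary 1

For each $i\le i_0=\lceil\log_2p\rceil$, split the line at the quantiles of $EH_p$ into $2^i$ intervals of equal mass. For such an interval $I$, let $D_I$ be the centred number of coordinates in $I$. Apply Theorem 1(a) with every $g_j=\sum_I\pm1_I$ and average over the signs. This gives $\sum_IED_I^2\le C\Gamma p$ at each level, so $E\max_I|D_I|\le C\sqrt{\Gamma p}$.

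A half-line ending at a grid point of level $i_0$ is a union of at most one interval from each level. Between grid points, monotonicity adds an error of at most $2^{-i_0}\le1/p$. Summing over levels proves the claim. ∎

### S.5. Proof of Theorem 2

Let $J=\{j:u_j\ge\delta^2\}$ and $N=|J|\ge1$. The subvector $z_J$ is log-concave, so Fact 1 bounds its Poincaré constant by $\Gamma_J=C\lambda\log(N+1)$.

Fix $e\in\mathbb R^q$. Put $b_j=E|e^\top\boldsymbol f_j|$ and $G=\sum_{j\in J}b_j\operatorname{sign}(e^\top\boldsymbol f_j(x_j))$. By Theorem 1(a),
$$\sum_{j\in J}b_j^2=\operatorname{Cov}(e^\top\boldsymbol m,G)\le\Big\{E(e^\top\boldsymbol m)^2\cdot C\Gamma_J\sum_{j\in J}b_j^2\Big\}^{1/2}.$$
So $\sum_Jb_j^2\le C\Gamma_JE(e^\top\boldsymbol m)^2$.

Now let $e$ be standard Gaussian, and put $a_j=E|\boldsymbol f_j|$. The average of $b_j$ over $e$ is $\sqrt{2/\pi}\,a_j$. Jensen's inequality gives
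$$\sum_{j\in J}a_j^2\le C\Gamma_JE|\boldsymbol m|^2\le C\lambda\log(N+1).\tag{14}$$

We bound $a_j$ from below in two ways. First let $d<\infty$. Equivalence of norms for polynomials on each knot interval, together with (C2), gives
$$\|g\|_\infty^2\le Cd\,Eg(x_j)^2\qquad(g\in\mathcal S_d).\tag{15}$$
If $\tilde{\boldsymbol f}_j$ is the spline projection of $\boldsymbol f_j$, then $u_j=E\boldsymbol f_j^\top\tilde{\boldsymbol f}_j\le a_j(Cd\,u_j)^{1/2}$. Thus $a_j^2\ge c\delta^2/d$ for $j\in J$.

Second, we claim that $\sup|\boldsymbol f_j|\le Ca_j^{\alpha/(\alpha+1)}$. For $\alpha=0$ this is (C3). For $\alpha>0$ and unit $e$, the function $e^\top\boldsymbol f_j$ is within $Ch^\alpha$ of a polynomial of degree $r$ on any interval of length $h\le1$. Equivalence of the $L^1$ and sup norms for these polynomials gives
$$\sup|\boldsymbol f_j|\le C(a_j/h+h^\alpha).$$
The choice $h=(a_j/K)^{1/(\alpha+1)}$ proves the claim. For $j\in J$ we have $\delta^2\le E|\boldsymbol f_j|^2\le a_j\sup|\boldsymbol f_j|$, so $a_j^2\ge c\delta^{2+2/(2\alpha+1)}$.

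Together, the two bounds give $a_j^2\ge c\lambda/R(\delta)$. By (14), $N\le CR(\delta)\log(N+1)$. Since $R(\delta)\ge1$, the first assertion follows.

For the second assertion, let $J$ be the set counted by $N_\tau(\delta)$, and put $g_{kj}=E(y_k\mid x_j^\tau)$. Then
$$\sum_{j\in J}Eg_{kj}^2=\operatorname{Cov}\Big(m_k,\sum_{j\in J}g_{kj}\Big),$$
where $m_k$ is the $k$th coordinate of $\boldsymbol m$. Theorem 1(b) gives $\sum_JEg_{kj}^2\le C_\tau\Gamma_JEm_k^2$. Summing over $k$ yields $|J|\delta^2\le C_\tau\lambda\log(|J|+1)$, and the assertion follows. ∎

### S.6. Proof of Theorem 3

Let $\psi_j$ be a basis vector for $\mathcal S_d$ that is orthonormal under the law of $x_j$ and has first entry $1$. By (15), $\sup|\psi_j|^2\le Cd$. Put $\Theta_j=E\psi_j\boldsymbol y^\top$, so that $|\Theta_j|^2=u_j$. Let $\hat\Theta_j$ and $\hat Q_j$ be the sample means of $\psi_j\boldsymbol y^\top$ and $\psi_j\psi_j^\top$. Set $\eta=\theta\delta/10$.

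The matrices $\psi_j\psi_j^\top$ are positive semidefinite, with mean $I$ and norm at most $Cd$. By the matrix Chernoff inequality [22], $I/2\preceq\hat Q_j\preceq2I$ except with probability $Cde^{-cn/d}$. By (C4), $|\psi_j\boldsymbol y^\top|$ is subexponential with scale $C\sqrt d$. Bernstein's inequality in Hilbert space [23] then gives
$$P(|\hat\Theta_j-\Theta_j|>\eta)\le2e^{-cn\eta^2/d}.$$
By a union bound, with the stated probability $I/2\preceq\hat Q_j\preceq2I$ and $|\hat\Theta_j-\Theta_j|\le\eta$ for all $j$.

The first row of $\hat\Theta_j-\Theta_j$ is the sample mean $\bar{\boldsymbol y}^\top$, and $\hat u_j=|\hat Q_j^{-1/2}\hat\Theta_j|^2-|\bar{\boldsymbol y}|^2$. On this event, therefore,
$$(\sqrt{u_j}-\eta)/\sqrt2-\eta\le\sqrt{\hat u_j}\le\sqrt2(\sqrt{u_j}+\eta).$$
Every active $j$ thus has $\sqrt{\hat u_j}\ge\delta/2$. Every $l$ with $\hat u_l\ge\theta^2\min_{\mathcal M}\hat u_j$ has $\sqrt{u_l}\ge\theta\delta/4$. By Theorem 2 there are at most $\nu$ such $l$. This proves (a), and (b) follows from (1). ∎

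### S.7. Proof of Theorem 4

*The design.* Let $k$ be an integer with $8\le k\le d$, and let $a>0$ be small. Both are chosen below. Let
$$F(t)=(1+e^{-kt})^{-1/k}.$$
This distribution function has density $e^{-kt}(1+e^{-kt})^{-1-1/k}$, which is log-concave and at most one. Its variance is therefore at least $1/12$.

Take independent $W_1,\dots,W_N\sim F$ and $U$ uniform on $[-1,1]$. With $h=a/k$, put
$$x_j=F(W_j+hU)\quad(j\le N),\qquad x_{N+1}=(U+1)/2.$$
Let the other predictors be independent and uniform on $[0,1]$, and let
$$y=U+\sqrt{12}\,\delta\,(x_{N+2}-1/2)+\varepsilon,$$
where $\varepsilon$ is an independent standard normal variable. The active set is $\{N+1,N+2\}$, with $u_{N+1}=1/3$ and $u_{N+2}=\delta^2$.

The underlying vector is a linear image of independent log-concave variables. Its correlation matrix is the sum of a diagonal matrix bounded by $I$ and a rank-one matrix of norm at most $1+4Nh^2$. So (C1) holds with
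$$N=\lfloor(\lambda-2)/(4h^2)\rfloor.$$

*The marginal regressions.* For $j\le N$,
$$P(x_j\le x\mid U)=x\{x^k+e^{aU}(1-x^k)\}^{-1/k}.$$
The conditional density is therefore $\Phi(aU,x^k)$, where
$$\Phi(b,v)=e^b\{v+e^b(1-v)\}^{-1-1/k}.$$
On $[-1,1]\times[0,1]$, each derivative of $\Phi$ is bounded uniformly in $k$. Moreover,
$$\Phi(0,v)=1,\qquad\partial_b\Phi(0,v)=v-(1-v)/k.$$
Hence (C2) holds for small $a$. By Bayes' formula, $f_j(x)=\Psi(x^k)$, where
$$\Psi(v)=\frac{E\{U\Phi(aU,v)\}}{E\Phi(aU,v)}=\frac a3\Big(v-\frac{1-v}k\Big)+O(a^2).$$

Since $EU=0$ and $\Phi(0,\cdot)=1$, we also have $|\Psi^{(i)}|\le C_ia$ for every $i\ge0$. Thus $|f_j^{(i)}|\le C_iak^i$, and the $\alpha$-Hölder constant of $f_j$ is at most $Cak^\alpha$. The other marginal regressions are linear. Conditions (C3) and (C4) therefore hold with strict inequality once $ak^\alpha$ and $\delta$ are small.

*The marginal signals.* For $x\ge1-1/k$ we have $x^k\ge1/3$, so $f_j(x)\ge a/24$ when $a$ is small. Since $k\le d$, there is a knot $t_0$ with $1/(2k)\le1-t_0\le1/k$. When $d=\infty$, take $t_0=1-1/k$. The function $g(x)=(x-t_0)_+^\ell$ belongs to $\mathcal S_d$, so
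$$u_j\ge\frac{(Ef_jg)^2}{Eg^2}\ge c_2\frac{a^2}k\qquad(j\le N),$$
where $c_2$ depends only on $\ell$.

Choose
$$k=\min\{d,\lfloor c_3\delta^{-2/(2\alpha+1)}\rfloor\},\qquad a=2\delta\sqrt{k/c_2}.$$
Then $ak^\alpha\le2c_2^{-1/2}c_3^{\alpha+1/2}$, which is as small as required if $c_3$ is small. Also $k\ge8$ if $\delta_0$ is small. Now $u_j\ge4\delta^2$ for $j\le N$, and
$$N\asymp\lambda k^2/a^2\asymp\lambda k/\delta^2\asymp R(\delta).$$
This proves (a).

*Part (b).* In the model above, some $j\le N$ has $P(j\in\widehat{\mathcal M})\le\nu/N$. Add $\eta(x_j-Ex_j)$ to the response, which makes $j$ active. The regression of $x_j$ on each predictor is smooth on $[0,1]$, and $u_{N+2}$ is unchanged. So (C1)–(C5) still hold for all small $\eta>0$. As $\eta\to0$, the law of the sample converges in total variation to the original one, because the errors are Gaussian. Hence
$$\limsup_{\eta\to0}P(\mathcal M\subseteq\widehat{\mathcal M})\le\nu/N.\qquad∎$$
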